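# Ladder: Reuse-or-Recompute without Lookahead for Temporal Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Caerus accelerates temporal graph neural networks (T-GNNs) by caching intermediate embeddings and recursively recomputing the missing ones. Its cache plan requires all future batches. We ask how much extra memory can replace this foresight. Consider a model of depth $L$ with $k$ sampled neighbors, where one miss can cost up to $W=(k+1)^L$. With the same memory as the best offline plan, the optimal competitive ratio is $W^{1/2\pm o(1)}$. Slightly more memory does not help a deterministic policy. For randomized policies, however, it removes neighbor explosion. With $(1+\varepsilon)K$ slots, our policy Ladder is $(\varepsilon L)^{O(1/\varepsilon)}K\log^2N$-competitive against every offline plan with $K$ slots, where $N$ is the number of embeddings. The bound is independent of $k$, and its exponent is optimal up to a constant factor. The proof turns any cache plan into a hierarchy of slowly changing checkpoints, using minimum cuts through the plan's own history.

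## 1 INTRODUCTION

T-GNNs learn on dynamic graphs by aggregating neighborhoods recursively, so their cost is exponential in the model depth. Caerus [1] controls this cost by *reuse-or-recompute*: a cached embedding stops the recursion, and a missing one is rebuilt from the layer below. Its MRD policy maximizes first-hop cache hits by inspecting future batches.

A model that is trained or served on a live stream cannot inspect them. In ordinary caching this matters little. Even when pages have different costs, a deterministic policy with $(1+\varepsilon)K$ slots is $O(1/\varepsilon)$-competitive against an offline cache of size $K$ [2]. That guarantee does not carry over, for three reasons.

- **Coupled costs.** The price of a miss depends on what else is cached.
- **Irreversible moves.** Replacing an embedding by one computed from it can be cheap, while undoing the replacement can cost nearly $W$.
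- **Changing dependencies.** Every interaction rewires the recursion.

In this work, we measure the value of lookahead in *total work*, including recursive recomputation. Table 1 summarizes the answer. Neither randomness nor a small memory margin suffices alone, but together they make the ratio polynomial.

**Table 1: Optimal competitive ratio against $K$ offline slots, for fixed $k$ and $L\to\infty$, in the worst case over $K,\log N\le L^3$.**

| Policy | $K$ slots | $(1+\varepsilon)K$ slots, fixed $\varepsilon\le 1/105$ |
|---|---|---|
| Deterministic | $\ge W^{1/2-o(1)}$ | $\ge W^{1/2-o(1)}$ |
| Randomized | $W^{1/2\pm o(1)}$ | $L^{\Theta(1/\varepsilon)}$ |

Our contributions are as follows.

- We present Ladder and bound its competitive ratio on every dynamic graph (Theorem 5).
- We prove matching randomized lower bounds, with and without extra memory (Corollary 10).
- We show that randomness is necessary (Theorem 11).
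- We show that the ratio at equal memory is $k^{(1/2\pm o(1))L}$ under the sampler and cache layout of Caerus itself (Theorem 12).

Section 2 defines the problem and Section 3 describes Ladder. Section 4 proves the upper bounds and Section 5 the lower bounds. Section 6 discusses related work, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Dependency Graphs

An *embedding* is a pair $(v,l)$ of a node and a layer $1\le l\le L$. The $N$ possible embeddings are known in advance. For $l\ge2$, the *inputs* of $(v,l)$ are $(v,l-1)$ and the embeddings $(u,l-1)$ of at most $k$ sampled neighbors $u$. Layer 1 reads only state vectors and has no inputs.

The sampler may choose any past partners of $v$, separately for each layer, but it changes its choice only when $v$ is a target node. The most-recent-$k$ sampler used by Caerus is one example.

Let $G_t$ have an arc from each embedding to each of its inputs after batch $t$. Every path has at most $L$ vertices. Batch $t$ also specifies two sets:

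- the nonempty set $F_t$ of all embeddings of its target nodes;
- the set $R_t$ of other embeddings that the targets read.

All inputs of $F_t$ lie in $F_t\cup R_t$.

Let $\mathrm{cone}_t(A\mid S)$ be the set of endpoints of paths in $G_t$ that start in $A$ and avoid $S$. One-vertex paths count. If $S$ is available, computing this cone makes $A$ available. With $\kappa=k+1$, the cone of one embedding has size at most $W=\kappa^L$.

### 2.2 Online Reuse-or-Recompute

**Definition 1 (Plan).** A plan with $K$ slots starts from the cache $M_0=\emptyset$. In batch $t$ it computes a set $X_t\supseteq F_t$, and the embeddings in $X_t\cup M_{t-1}$ are called *present*. All of $R_t$, and all inputs of $X_t$ in $G_t$, must be present. The plan then keeps a set $M_t$ of at most $K$ present embeddings. Its *work* is $\sum_t|X_t|$.

As in Caerus, stale embeddings may be reused, and the limit applies to what is kept between batches. We allow any computed embedding to be cached, and all layers share one pool of slots. Section 5.4 returns to the layout of Caerus.

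Let $\mathrm{OPT}$ be the least work of a plan with $K$ slots. An online policy chooses $X_t$ and $M_t$ knowing only the first $t$ batches. It is *$\alpha$-competitive* if, on every fixed sequence, its expected work is at most $\alpha\,\mathrm{OPT}$ plus a term depending only on $N,K,k,L$ and its own parameters.

Inputs change only for targets, and every plan recomputes targets. This gives a property that we use throughout.

**Closure.** The current inputs of an embedding were present when it was last computed.

### 2.3 Metrical Task Systems

In a metrical task system (MTS) [3], a player occupies a point of a finite metric space. In each step it sees a nonnegative cost function, moves, and pays the distance moved plus the cost of its new point.

Bubeck, Cohen, Lee and Lee [4] give a randomized $O(\log\nu)$-competitive player for every $\nu$-point hierarchically separated tree metric. Such metrics approximate every finite ultrametric within a constant factor, so the same bound holds for ultrametrics.

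## 3 THE LADDER FRAMEWORK

The cost of moving between caches is asymmetric and changes over time, so it is not a metric. Ladder therefore works with caches that carry an explicit recovery structure.

Fix $2/L\le\varepsilon\le1$, and let
$$Q=\lceil(\varepsilon L)^{50/\varepsilon}\rceil,\qquad s=\lceil\log_QN\rceil .$$

**Definition 2 (Ladder).** A ladder is a tuple $\mathbf S=(S_0,\dots,S_s)$ of sets of embeddings, called *rungs*, whose union $U(\mathbf S)$ has size at most $(1+\varepsilon)K$. Put $S_{s+1}=\emptyset$. The ladder is *valid* at batch $t$ if
$$|\mathrm{cone}_t(S_j\mid S_{j+1})|\le 2Q^{j+3}\qquad\text{for }0\le j\le s. \tag{1}$$

For distinct ladders, let $\rho(\mathbf S,\mathbf S')=4Q^{j+3}$, where $j$ is the highest rung on which they differ. This is an ultrametric that does not depend on the graph. The graph enters only through the cost function
$$f_t(\mathbf S)=\begin{cases}|\mathrm{cone}_t(R_t\mid U(\mathbf S))|&\text{if }\mathbf S\text{ is valid at batch }t,\\ N&\text{otherwise.}\end{cases}$$

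**Algorithm 1: Ladder.** Start from the empty ladder $\mathbf S^0$. In batch $t$:

1. Give $f_t$ to the MTS player of Section 2.3, and receive its new point $\mathbf S^t$.
2. If $\mathbf S^t$ is invalid, compute all $N$ embeddings.
3. Otherwise, compute $\mathrm{cone}_t(S^t_i\mid S^t_{i+1})$ for every $i$ up to the highest changed rung. Also compute $\mathrm{cone}_t(R_t\mid U(\mathbf S^t))$ and $F_t$.
4. Keep $U(\mathbf S^t)$.

**Lemma 1.** *Algorithm 1 is a plan. Its work in batch $t$ is at most $|F_t|+\rho(\mathbf S^{t-1},\mathbf S^t)+f_t(\mathbf S^t)$.*

*Proof.* The invalid case is immediate. Otherwise, let $j$ be the highest changed rung, if there is one. All rungs above $j$ are cached, so the cones in step 3 make rungs $j,j-1,\dots,0$ available in turn. By (1), their total size is at most $\sum_{i\le j}2Q^{i+3}\le4Q^{j+3}$. The remaining cone makes $R_t$ available. ∎

**Time Complexity.** There are at most $(2^{s+1}N+1)^{2K}$ ladders, so the MTS player is $O(K\log N)$-competitive. Its bookkeeping is exponential in $K$. As usual in competitive analysis, we count the embeddings computed and not the time spent choosing them.

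## 4 LADDER UNDER CACHE SIZE LIMIT

It remains to exhibit a cheap sequence of ladders. Periodic snapshots of the optimal cache would need $K$ slots per rung. We instead construct rungs that together need only $\varepsilon K$ slots beyond the optimal cache.

### 4.1 Building Rungs from History

**Problem Setup.** Fix an optimal plan $(X_t,M_t)$ and replay it on a clock with ticks $1,2,\dots$. Each batch is executed in one tick and is followed by some *idle* ticks, in which nothing changes. Section 4.2 chooses the number of idle ticks. Lemmas 2 and 3 hold for every choice.

Write $M(\tau)$ for the cache after tick $\tau$. An embedding is present at tick $\tau$ if it is computed at that tick or lies in $M(\tau-1)$.

Each computation of an embedding $x$, at a tick $b$, starts a *stay* $[b,e]$ of length $e-b$. The stay ends at the first tick $e\ge b$ with $x\notin M(e)$, or at the next computation of $x$ if that comes first. It occupies a slot after each of the ticks $b,\dots,e-1$. Hence
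$$\text{the stays completed by tick }\Lambda\text{ have total length at most }K\Lambda. \tag{2}$$

**The Rungs.** Let $S_0(\tau)=M(\tau)$. For $1\le j\le s$, rung $j$ is initially empty and is rebuilt at each tick $a$ divisible by $Q^j$. At such a tick, call an embedding

- *recent* if it was present at some tick in $[a-Q^{j+1},a]$;
- *ancient* if it was not computed in $(a-Q^{j+2},a]$;
- *old* if it lies in $M(a)$ and was last computed before $a-Q^{j+1}$.

For an embedding $x$ that has been computed, let $b(x)$ and $e(x)$ be the last ticks up to $a$ at which it was computed and present, respectively. Let $J=[a-Q^{j+2},\,a-Q^{j+1}]$, and define the weight
$$y(x)=\frac1{\ln Q}\int_{[b(x),e(x)]\cap J}\frac{d\sigma}{a-\sigma}.$$

Consider a path $x_0,\dots,x_p$ from a recent to an ancient embedding in the graph at tick $a$. By Closure, all its vertices have been computed and $e(x_{i+1})\ge b(x_i)$. Also $e(x_0)\ge\max J$ and $b(x_p)\le\min J$.

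The intervals $[b(x_i),e(x_i)]$ therefore cover $J$: given $\sigma\in J$, take the first $i$ with $b(x_i)\le\sigma$. It follows that $\sum_iy(x_i)\ge1$.

Call $x$ a *candidate* if $x\notin M(a)$ and $y(x)\ge1/(2L)$. A cached embedding that is not old has weight zero, and the path has at most $L$ vertices. So if the path avoids the old embeddings, its candidates have total weight at least $1/2$.

Thus $2y$, restricted to the candidates, is a fractional vertex cut once the old embeddings are removed. By max-flow min-cut, some set $D_j(a)$ of candidates meets all the remaining paths and satisfies
$$|D_j(a)|\le2\sum_{x\text{ candidate}}y(x). \tag{3}$$

During the ticks $[a,a+Q^j)$, rung $j$ consists of $D_j(a)$ and the old embeddings. It meets every path from a recent to an ancient embedding at tick $a$. Each of its members was present at some tick in $[a-Q^{j+2},a]$.

The rung continues to work when later batches rewire the graph.

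**Lemma 2.** *Let $1\le j\le s$, and let $a$ be the last multiple of $Q^j$ up to $\tau$. Suppose that each member of $A$ was present at some tick in $[a-Q^{j+1},\tau]$. Then every member of $\mathrm{cone}(A\mid S_j(\tau))$, taken in the graph at tick $\tau$, was computed in $(a-Q^{j+2},\tau]$.*

*Proof.* Suppose that a path from $A$ avoids the rung and ends at an embedding $z$ not computed in that range. Take the longest suffix of the path with no vertex computed in $(a,\tau]$, and let $x$ be its first vertex.

Either $x\in A$, or Closure shows that $x$ was present at some tick in $(a,\tau]$. If $x$ was present after $a$, then $x\in M(a)$, since it has not been computed since. In both cases $x$ was recent at $a$.

The arcs of the suffix have not changed since $a$, and $z$ was ancient at $a$. So the suffix meets the rung, a contradiction. ∎

### 4.2 Bounding the Extra Memory

Let $\xi(\tau)=|\bigcup_jS_j(\tau)\setminus M(\tau)|$. The next bound does not depend on the number of rungs, because each stay is charged only at time scales close to its own length.

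**Lemma 3.** *For every $\Lambda$, we have $\sum_{\tau\le\Lambda}\xi(\tau)\le\varepsilon K\Lambda/2$.*

*Proof.* We charge the sum to the stays completed by tick $\Lambda$. By (2), it suffices to show that a stay $[b,e]$ of length $\ell$ is charged at most $\varepsilon\ell/2$.

*Old embeddings.* An old member of rung $j$ contributes during $[a,a+Q^j)$ only if its stay ends in that window. Charge that stay $Q^j$. This happens at most once for each $j$, and only if $\ell\ge Q^{j+1}$. These charges total at most $2\ell/Q\le0.1\,\varepsilon\ell$.

*Cuts.* For a candidate $x$, the interval $[b(x),e(x)]$ is a completed stay. Charge it $2Q^jy(x)$. By (3), these charges pay for holding $D_j(a)$ for $Q^j$ ticks.

Fix the stay $[b,e]$ and put $Z=2L/\ln Q$. If it is charged at a tick $a>e$, then
$$\frac1{2L}\le y(x)\le\frac{\ell}{(a-e)\ln Q}.$$
So every cut charge to this stay occurs at a tick $a\in[e,e+Z\ell]$.

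Fix $\sigma\in[b,e)$. Consider the charging pairs $(j,a)$ for which $r=a-\sigma$ lies in $[Q^{j+1},Q^{j+2}]$. Since $r+Q^j\le3r/2$,
$$\frac{Q^j}{r}\le\frac32\int_r^{r+Q^j}\frac{du}{u}.$$
For fixed $j$, the intervals $[r,r+Q^j)$ are disjoint and lie in $[Q^{j+1},Q^{j+3})$. Over all $j$, they therefore cover each point at most twice. They also lie in $[e-\sigma,\tfrac32(Z+1)\ell]$. Hence the cut charges total at most
$$\frac2{\ln Q}\int_b^e3\ln\frac{3(Z+1)\ell}{2(e-\sigma)}\,d\sigma\;\le\;\frac{6\ell\,\ln(5Z+5)}{\ln Q}.$$
As $\varepsilon L\ge2$, we have $5Z+5\le5+\varepsilon L/(5\ln2)\le(\varepsilon L)^3$. The last expression is thus at most $0.36\,\varepsilon\ell$. ∎

**From Average to Peak Memory.** We now choose the clock, borrowing from GreedyDual [2] the idea of advancing time when the cache overflows. Give batch $t$ exactly $|X_t|$ *regular* ticks, the first of which executes it. Then append *extra* idle ticks for as long as $\xi>\varepsilon K$. This is well defined because the rungs depend only on the past.

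Every extra tick follows a tick with $\xi>\varepsilon K$. By Lemma 3, at most half the ticks of any prefix are extra. So the replay terminates after $\Lambda\le2\,\mathrm{OPT}$ ticks.

Let $\tau_t$ be the last tick of batch $t$. Since $\xi(\tau_t)\le\varepsilon K$, the rungs at $\tau_t$ form a ladder $\mathbf S_*^t$.

### 4.3 Competitive Guarantee

**Lemma 4.** *The ladders $\mathbf S_*^t$ have total MTS cost $O(sQ^3)\,\mathrm{OPT}$.*

*Proof.* Every batch has at least as many ticks as work. So for any $u$, the plan computes at most $u$ embeddings in the $u$ ticks ending at $\tau_t$. At $\tau=\tau_t$, the cone in Lemma 2 therefore has size at most $2Q^{j+2}$.

*Validity.* Let $j<s$, and let $a$ be the last multiple of $Q^{j+1}$ up to $\tau_t$. Rung $j$ was last set no earlier than $a$, so each of its members was present at some tick in $[a-Q^{j+2},\tau_t]$. Lemma 2 for rung $j+1$ gives (1). For $j=s$, (1) holds because $Q^s\ge N$.

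*Service.* Let batch $t$ have $n_t$ ticks, and take the least $j\ge1$ with $Q^{j+1}\ge n_t$. The set $R_t$ was present at the first of these ticks. If $j\le s$, Lemma 2 gives $f_t(\mathbf S_*^t)\le2Q^{j+2}\le2Q^3n_t$. If $j>s$, then $f_t(\mathbf S_*^t)\le N\le n_t$. The total is at most $2Q^3\Lambda$.

*Movement.* Rung $j$ changes at most $\Lambda/Q^j$ times. The total distance is therefore at most $4(s+1)Q^3\Lambda$. ∎

**Theorem 5.** *For $2/L\le\varepsilon\le1$, Ladder uses at most $(1+\varepsilon)K$ slots and is $(\varepsilon L)^{O(1/\varepsilon)}K\log^2N$-competitive.*

*Proof.* Combine Lemmas 1 and 4 with the $O(K\log N)$ ratio of the MTS player. Use $s=O(\log N)$ and $\sum_t|F_t|\le\mathrm{OPT}$. ∎

**Implication.** With a constant memory margin, the loss from lacking foresight is polynomial in the depth, although a single miss may cost $k^{\Theta(L)}$.

### 4.4 Guarantees without Extra Memory

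**Theorem 6.** *Some randomized policy with $K$ slots is $O(K^{3/2}W^{1/2}\log N)$-competitive.*

*Proof.* Run the MTS player on the caches of size at most $K$, with uniform distance $KW$ and costs $|\mathrm{cone}_t(R_t\mid S)|$. As in Lemma 1, the work is at most the MTS cost plus $\sum_t|F_t|$.

Put $\lambda=\sqrt{KW}$. Split the optimal plan greedily into maximal runs of work at most $\lambda$, letting any heavier batch form its own run. Two consecutive runs have work more than $\lambda$, so there are at most $2\,\mathrm{OPT}/\lambda+1$ runs.

Consider the MTS solution that stays, throughout each run, at the cache $S$ held just before that run. By Closure and induction along paths, every member of $\mathrm{cone}_t(R_t\mid S)$ has been computed in the run. This cone thus has size at most $\max(\lambda,|X_t|)\le\lambda|X_t|$. The solution costs at most $3\lambda\,\mathrm{OPT}+KW$, and the player loses a factor $O(K\log N)$. ∎

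Caerus reserves the same number of slots for every layer. Against such plans, the lowest layers can supply Ladder's margin.

**Corollary 7.** *Fix $k$ and use most-recent sampling. Against plans with $m$ slots in each intermediate layer, Ladder achieves ratio $e^{O(\sqrt{L\log L})}\,m\log^2N$ with the same total memory $m(L-1)$.*

*Proof.* Let $2\le i\le L-2$. Modify the offline plan to cache only layers above $i$, and to compute the full cone of every member of $X_t\cup R_t$ in a layer at most $i+1$. Most-recent sampling gives $|R_t|\le k|F_t|$, so the work grows by a factor $O(\kappa^{i+2})$.

Apply Theorem 5 with $K=m(L-1-i)$ and $\varepsilon=i/L$. Then $(1+\varepsilon)K\le m(L-1)$, and the overall ratio is $\kappa^{i+2}\,i^{O(L/i)}K\log^2N$. For large $L$, take $i=\lceil\sqrt{L\log L}\rceil$. ∎

## 5 LOWER BOUNDS

Our instances use repeated requests to fill the cache. This forces an online policy to discard embeddings that are expensive to recover.

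### 5.1 Items and Pinning

Fix an integer $0\le d\le L/2-2$, and put
$$h=L-d-2,\qquad H=\kappa^{h-1},\qquad\mu=\kappa^{\lceil h/2\rceil-1},\qquad P=H/\mu .$$
Then $\mu,P\le\kappa^{h/2}$ and $L=O(\mu)$.

**Items.** An instance is a rooted forest of *items*, of depth at most $d+1$. An item of depth $i$ is the layer-$(h+i)$ embedding of its own node, and it takes its parent as an input. Each item lies in a private *block* of embeddings.

- A *heavy* item is a root. Its block is a complete $\kappa$-ary dependency tree with $h$ levels, of size between $H$ and $2H$.
- The block of a *light* item follows the item's own lower layers down to layer $\lceil h/2\rceil$, and then branches as a complete $\kappa$-ary tree. Its size is at least $\mu$ and is $O(\mu)$.

A *filler* is an isolated light item.

**Requests.** An initial batch of cost at most $N$ creates all the interactions. A *request* for an item is then one interaction between two probe nodes, whose only sampled input is that item. It costs $2L$ if the item is cached. Closure gives two facts.

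- **(F1)** If the cache misses the block of a light item, then at least $\mu$ work is done in that block before its next request is completed.
- **(F2)** If the cache misses the blocks of all proper ancestors of an item, and their root is heavy, then at least $H$ work is done in the root's block by the time the item is next computed.

To *pin* a set $A$ of light items, make $P$ passes, each of which requests every member of $A$.

**Lemma 8.** *Let $\gamma>0$. While $A$ is pinned, a policy either does at least $\gamma H$ work, or starts some pass with a cache that misses fewer than $\gamma$ of the blocks of $A$.*

*Proof.* If the second alternative fails, each of the $P$ passes costs at least $\gamma\mu$ by (F1). ∎

### 5.2 Randomized Policies

**Theorem 9.** *Let $c,q,d\ge1$ be integers with $K\ge q(c+1)$ and $d\le L/2-2$. Every randomized policy with at most $K+q/10$ slots has competitive ratio*
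$$\Omega\left(\min\left\{\Gamma,\ \frac{q\,\kappa^{h/2-1}}{KL}\right\}\right),\qquad\text{where }\Gamma=\binom{c+d-1}{d}.$$

*Proof.* **The forest.** Take $q$ copies of the following tree. The root is heavy and has label $c$, and all other items are light. An item with label $g$ and depth less than $d$ has $g$ children, labeled $1,\dots,g$. Each of the $\Gamma$ items at depth $d$ has two children, called *twins*.

Order siblings by label. The *frontier* of a depth-$d$ item $u$ consists of its twins and the later siblings of the items on the path from the root to $u$. If the labels on this path are $c=g_0\ge\dots\ge g_d$, the frontier has size
$$2+\sum_{i=1}^d(g_{i-1}-g_i)\le c+1.$$
It contains no proper ancestor of the twins.

**The sequence.** An *epoch* visits the depth-$d$ items in depth-first order, simultaneously in all copies. Each visit is a *round* of three steps.

1. Pin the set $A_1$ formed by the $q$ frontiers, padded with fillers to size $K$.
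2. Pin the set $A_2$ obtained from $A_1$ by replacing the $2q$ twins with $q$ further fillers.
3. In each copy, request one of the two twins, chosen by a fresh fair coin.

Repeat the epoch arbitrarily often.

**Offline work.** The offline plan computes the roots once per epoch. In each round it holds $A_1$, and then $A_2$ together with the twins about to be requested. Within an epoch, every member of the next frontier belongs to or descends from the non-twin part of the current one. It can therefore be reached by computing at most $d+c+1$ light items per copy in total. Including fillers and requests, an epoch costs at most
$$2qH+O(\Gamma KL\kappa^{h/2}).$$

**Online work.** Fix a round and condition on everything before step 3. Apply Lemma 8 to both pins with $\gamma=q/10$. If the policy has not already done $qH/10$ work in the round, we obtain moments $t_1$ and $t_2$ in the two pins with the following properties.

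- At $t_1$, fewer than $q/5$ cached embeddings lie outside the blocks of $A_1$. So in all but fewer than $q/5$ copies, the cache misses the blocks of all proper ancestors of the twins.
- At $t_2$, fewer than $6q/5$ cached embeddings lie outside the blocks of $A_2$. So in expectation, fewer than $3q/5$ of the twins requested in step 3 are cached at $t_2$.

In expectation, at least $q/5$ copies miss both the ancestors at $t_1$ and the requested twin at $t_2$. Each of them costs at least $H$ by (F2).

Every round thus costs at least $qH/10$ in expectation. Dividing $\Gamma qH/10$ by the offline cost of an epoch, and averaging over the coins, proves the theorem. ∎

**Corollary 10.**

1. *For fixed $k$ and every $K\ge L^2$, every policy with $K$ slots has ratio at least $W^{1/2-o(1)}$.*
2. *For $2/L\le\varepsilon\le1/100$ and every $K\ge1/\varepsilon$, every policy with $(1+\varepsilon)K$ slots has ratio $\Omega(\min\{(\varepsilon L)^{1/(50\varepsilon)},\,W^{1/5}\})$.*

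*Both bounds hold with $\log N=O(\log K+L\log(kL))$.*

*Proof.* For part 1, take $c=L^2-1$, $q=\lfloor K/L^2\rfloor$ and $d=\lceil L\ln\kappa/(2\ln L)\rceil=o(L)$. Then $\Gamma\ge(c/d)^d\ge L^d\ge\sqrt W$, while $h=L-o(L)$ and $q/K\ge1/(2L^2)$.

For part 2, take $c+1=\lfloor1/(20\varepsilon)\rfloor$, $q=\lfloor K/(c+1)\rfloor\ge10\varepsilon K$ and $d=\lfloor L/2\rfloor-2\ge L/4$. Since $1/(50\varepsilon)\le c-1\le1/(20\varepsilon)$,
$$\Gamma\ge\left(\frac d{c-1}\right)^{c-1}\ge(\varepsilon L)^{1/(50\varepsilon)}.$$
The other term in Theorem 9 is at least $\kappa^{L/4-1}/L^2=\Omega(W^{1/5})$.

In both cases there are $KL^{O(L)}$ blocks, each of size $O(W)$, which gives the bound on $N$. ∎

### 5.3 Deterministic Policies

**Theorem 11.** *Let $L\ge4$, and let $K\ge315L\ln\kappa$ be a multiple of $105$. Every deterministic policy with $(1+1/105)K$ slots has ratio $\Omega(\sqrt W/(\kappa^2L))$.*

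*Proof.* Write $K=10.5q$, so that $q$ is a multiple of $10$ and the policy has $10.6q$ slots. Take $d=0$ and use $q$ stars, each with a heavy root and ten light children. Let $A_1$ be the set of all $10q$ children. Repeat the following round, using Lemma 8 with $\gamma=q/10$.

1. Pin $A_1$. Unless this costs $qH/10$, at some moment fewer than $0.7q$ cached embeddings lie outside the blocks of $A_1$. Choose a set $V$ of $0.3q$ stars whose root blocks the cache misses at that moment. If there is no such moment, choose $V$ arbitrarily.
2. Pin the set $A_2$ formed by the $7q$ children outside $V$ and $q$ fillers.
3. Request every member of $A_1$.

**Online work.** Suppose that neither pin costs $qH/10$. At some moment in step 2, fewer than $2.7q$ cached embeddings lie outside the blocks of $A_2$. More than $0.3q$ of the $3q$ children in $V$ are then uncached, and they belong to more than $0.03q$ stars. By (F2), the round costs at least $0.03qH$.

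**Offline work.** The policy is deterministic, so the whole sequence is now fixed. Choose a uniformly random set $Y$ of $q/2$ stars once. Hold their roots together with $A_1$.

In step 2, make room for the fillers by dropping the children of $q/10$ stars of $V$, chosen inside $Y$ if possible. Restoring them costs $O(q\mu)$ if $|Y\cap V|\ge q/10$, and $O(qH)$ otherwise. By Hoeffding's inequality for sampling without replacement [5], the second case has probability at most
$$\exp\big(-2\cdot0.3q\cdot(1/6)^2\big)=e^{-K/630}\le W^{-1/2}.$$
Some choice of $Y$ therefore has average cost $O(qL\kappa^{h/2})$ per round, including requests. Since $h=L-2$, the ratio is $\Omega(\kappa^{L/2-2}/L)$. ∎

### 5.4 The Configuration of Caerus

The preceding instances sample differently at different layers. Caerus samples the most recent neighbors and caches the same nodes at every intermediate layer. Call such a cache *tied*.

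**Theorem 12.** *Fix $k\ge2$ and use most-recent sampling. Suppose that the online policy and the offline plan both keep tied caches of $m$ nodes, where $L^2\le m\le L^3$. In the worst case over $\log N\le L^3$, the optimal randomized ratio is $k^{(1/2\pm o(1))L}$.*

*Proof.* For the upper bound, restrict the MTS in Theorem 6 to tied caches. Its comparison solution uses only caches of the offline plan, which are tied. Loading all layers of one node costs at most $Lk^L$, and this replaces $W$.

For the lower bound, we rebuild the instance of Theorem 9 with $k$ in place of $\kappa$.

- Items are now nodes. A heavy item is the root of a private complete $k$-ary tree of nodes with $h$ levels.
- The intended neighbors of a light item are its parent, if any, and the root of a private complete $k$-ary tree with $\lceil h/2\rceil$ levels.
- Every leaf of a private tree has a private dummy neighbor.
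- For each request to an item $x$ that can occur in an epoch, add probes $p'$ and $p$, with intended neighbors $p$ and $x$ respectively.

Open each epoch with one setup batch. It processes every non-dummy node before its intended neighbors, and makes it interact with them exactly $k$ times in total, using each at least once. Afterwards, all these nodes have their intended most-recent lists. An interaction $(p,p')$ now requests all intermediate layers of $x$ and changes no list inside a block.

Facts (F1) and (F2) hold for the layer-$(L-1)$ embeddings of the items. In particular, a twin reaches its root at layer $L-1-(d+1)=h$. So the online analysis is unchanged.

The setup batch and the computation of all layers multiply the offline bound by $O(L)$. The parameters of Corollary 10(1), with $m$ in place of $K$ and $k$ in place of $\kappa$, complete the proof. ∎

## 6 RELATED WORK

**Reuse in T-GNNs.** Caerus [1] supplies the reuse-or-recompute scheme studied here and proves that MRD maximizes first-hop hits offline. Our benchmark minimizes total work instead, and our policies do not see future batches.

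**Online Caching.** Weighted paging has deterministic ratio $K'/(K'-K+1)$ with $K'$ online slots [2], and randomized ratio $O(\log K)$ at equal memory [6]. In that problem, the price of a page is independent of the cache contents. Dependency-aware caching [7] also has ratio $O(\log K)$, but it requires all dependencies of a cached item to remain cached. Wu, Silwal and Zhang [8] study randomized eviction for prefix caches. In our problem, an embedding can outlive its inputs, which is what makes moves irreversible.

**Recomputation in ML Systems.** The closest online work is Dynamic Tensor Rematerialization [9]. It gives an upper bound for linear networks. It also gives an $\Omega(N/B)$ lower bound for deterministic heuristics on $N$-node networks with memory $B$, against a planner that may reorder operations. Its budget includes working memory, whereas ours limits the cache between batches. Li et al. [10] formulate paging with cache-dependent costs for pipelines and express the offline optimum as an integer program. Neither work gives a competitive guarantee on general dependency graphs in terms of their depth.

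**Techniques.** Checkpoints at geometrically spaced scales go back to Bennett's reversible simulation [11]. The tree in Theorem 9 uses the binomial count familiar from Griewank's checkpointing [12]. Averaging over offline plans, as in Theorem 11, is a standard method for online lower bounds [13]. Ladder uses the MTS algorithm of [4] as a black box. To our knowledge, the history cuts of Section 4.1 and their joint memory bound in Lemma 3 are new.

## 7 CONCLUSION

We have studied how much memory can replace foresight in reuse-or-recompute. At equal memory, the optimal online loss is the square root of the neighbor explosion. A small memory margin together with randomness reduces it to a polynomial in the depth, of degree $\Theta(1/\varepsilon)$. These are worst-case bounds with unoptimized constants, and we make no claim of speedups for shallow models. It remains open to implement Ladder in polynomial time, to find the optimal dependence on $K$ and $\log N$, and to determine how much memory a deterministic policy needs for a polynomial ratio.
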